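\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Decentralized steady states lose frequency reuse\\ in large random OFDMA multi-cell networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we bound from below the rate that an OFDMA downlink must give up to reach a steady state when each cell minimizes its own power against the measured interference, as in the algorithm H-LP of Detti, Moretti and Abrardo. We consider $c$ fully loaded cells, Rayleigh fading with a fixed multipath profile, any fixed power budget, and a number $n$ of users per cell tending to infinity. With high probability, every steady state within the budget shares only a vanishing fraction of the subcarriers, however the rate requirements are reduced. With a single transmission format, the rate loss is therefore at least $1-1/c-o(1)$. This bound is asymptotically tight for large budgets, and it holds even at low SIR targets, for which a static allocation loses almost nothing. It persists if the cells ignore savings of $o(n^{-2/3})$ times the noise power. The exponent $2/3$ is best possible when stability is tested by exchanging pairs of subcarriers.
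\end{abstract}

\section{Introduction}\label{sec:intro}

In margin adaptive resource allocation, the subcarriers of an OFDMA system are assigned to the users so that given rates are met with minimum power \cite{Wong}. The problem is NP-hard already in one cell \cite{DMA,Liu,Yuan}. However, with a single transmission format and fixed interference, each cell only has to solve a minimum cost flow problem. This suggests a decentralized scheme: every cell measures the interference, solves its own flow problem, and repeats until no cell wants to change. If this does not happen, the rate requirements are reduced until it does. The scheme goes back to Moretti and Todini \cite{MT}, and it is the algorithm H-LP of Detti, Moretti and Abrardo \cite{DMA}. The latter report no rate loss on random instances with 7 cells, 16 subcarriers and up to 8 users per cell. They leave the size of the loss in general unanalyzed.

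The known theory for related schemes is mostly positive. For a fixed feasible assignment, power control converges \cite{Yates}. When the interference is averaged over sub-bands, selfish power minimization has an equilibrium in the fluid model of Stolyar and Viswanathan \cite{SV}, and a related iteration converges whenever the problem is feasible \cite{Ksairi}. The closest probabilistic results are due to Bistritz and Leshem, for games in which single links choose channels. Such games need not converge and can have poor equilibria under strong interference \cite{BL1,BL2}, but approximate best response converges to good allocations in almost all large geometric instances \cite{BL2}. We know of no earlier lower bound on the rate needed to stabilize the per-subcarrier scheme of \cite{DMA,MT} on random instances.

In this paper, we show that the zero loss observed in \cite{DMA} cannot extend to large systems. We fix the number $c$ of cells, the bandwidth, the channel statistics and the power budget, and we let the number $n$ of users per cell grow, together with the number of subcarriers. Then, with high probability, in every steady state almost no subcarrier is used by two cells. With a single format and full load, the whole network delivers asymptotically no more than one cell would deliver alone. For seven cells, the rate loss is at least $6/7-o(1)$. The result concerns all steady states at once, so it cannot be avoided by a better update order or a better rule for reducing the requirements. It does not require strong interference. It is an asymptotic result, and it makes no claim about the small random instances tested in \cite{DMA}.

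The proof uses Minty's parametrization of monotone sets \cite{Minty}, in the way it is used for optimal transport with smooth costs by McCann, Pass and Warren \cite{MPW}. This shows that stable allocations have short approximate descriptions. A first moment count, similar in spirit to the one for common patterns of random permutations \cite{EGR}, then shows that two cells cannot both conform to such a description.

Section~\ref{sec:model} gives the model. Section~\ref{sec:main} contains a small example and the main theorem. Its consequences for H-LP are derived in Section~\ref{sec:loss}. Section~\ref{sec:tight} shows that the tolerance allowed in the theorem is best possible, and Section~\ref{sec:conc} concludes.

\section{System model and problem definition}\label{sec:model}

There are $c\ge2$ cells, and cell $k$ has a set $N_k$ of $n$ users. The set of subcarriers is $M=\{1,\dots,m\}$, with $m=rn$ for an integer $r\geq1$ that may depend on $n$. The finite set of formats is $Q$, and format $q$ has a target signal-to-interference ratio $SIR(q)>0$. For $i\in N_k$, let $G_i(j)$ be the gain on subcarrier $j$ from base station $k$, and let $G_i^l(j)$ be the gain from base station $l\ne k$. Powers are measured in units of the noise power of one subcarrier.

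In an \emph{allocation}, each cell either leaves subcarrier $j$ idle or assigns it to one of its users with one format. Let $p_k(j)$ be the power of cell $k$ on $j$, which is $0$ if the cell is idle there. At the current interference, serving $i\in N_k$ on $j$ with format $q$ has \emph{cost}
\[
w_{ijq}=SIR(q)\,\frac{1+\sum_{l\ne k}G_i^l(j)\,p_l(j)}{G_i(j)} .
\]
As in \cite{DMA}, an allocation is \emph{feasible} if the powers are nonnegative and
\begin{equation}\label{eq:sir}
p_k(j)=w_{ijq}\qquad\text{whenever cell $k$ assigns $j$ to $i$ with format $q$.}
\end{equation}
Given a constant $P$, a feasible allocation is \emph{admissible} if no user holds more than $r$ subcarriers and the total power is at most $Pm$. When the overall bandwidth is fixed, the last condition is a fixed power budget in watts.

\subsection{Steady states}

Consider first a single format, as in the flow problems solved by H-LP. Each user initially requires $r$ subcarriers. This is the full load used in the experiments of \cite{DMA}. The requirements may then be reduced to any integers $r_i\in\{0,\dots,r\}$, which gives the \emph{rate loss} $1-\sum_i r_i/(cm)$. A \emph{steady state} is a feasible allocation meeting the reduced requirements, in which the assignment of each cell has minimum total cost among those that give $r_i$ subcarriers to each of its users $i$.

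We shall only use the following weaker property, which is defined for any $Q$.

\begin{definition}
Let $\tau\ge0$. In a feasible allocation, a set $J\subseteq M$ is \emph{$\tau$-stable} if
\begin{equation}\label{eq:swap}
w_{ijq}+w_{i'j'q}\le w_{ij'q}+w_{i'jq}+\tau
\end{equation}
whenever one cell assigns $j\in J$ to $i$ and $j'\in J$ to $i'$, both with format $q$.
\end{definition}

Exchanging $j$ and $j'$ changes no user's rate. Hence, in a steady state, $M$ is $0$-stable. The same is true with several formats, if the cells also optimize the formats.

\subsection{Random channels}

Subcarrier $j$ lies at the normalized frequency $j/m$. Each user $i$ has a random function $g_i=(g_i^1,\dots,g_i^c)$ on $[0,1]$. For $i\in N_k$, we set $G_i(j)=g_i^k(j/m)$ and $G_i^l(j)=g_i^l(j/m)$. Different users are independent, and the law of $g_i$ depends only on the cell of $i$, not on $n$ or $m$. We assume the following.

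\begin{description}
\item[(A1)] Almost surely, each $g_i^l$ is positive and of class $C^2$ on $[0,1]$.
\item[(A2)] For each $x$, the vector $(g_i(x),g_i'(x))$ has a density. This density is bounded on each compact subset of $(0,\infty)^c\times\mathbb R^c$, uniformly in $x$.
\end{description}

In the \emph{Rayleigh model}, $g_i^l(x)=\beta_l|H_l(x)|^2$. The path gains $(\beta_1,\dots,\beta_c)\in(0,\infty)^c$ of a user have an arbitrary joint law, which accounts for position and shadowing. Independently of them, the $H_l$ are independent copies of
\[
H(x)=\sum_{t=1}^L \alpha_t e^{-\mathrm i\omega_tx}.
\]
Here $L\ge2$ is fixed, the normalized delays $\omega_t$ are distinct, and the taps $\alpha_t$ are independent circular complex Gaussians with variances $v_t>0$ summing to $1$. The frequency-selective channel of \cite{DMA}, represented by finitely many taps with exponentially decaying $v_t$, is of this form.

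\begin{lemma}
The Rayleigh model satisfies (A1) and (A2).
\end{lemma}
\begin{proof}
Suppose that $|H'|\le K$ on $[0,1]$ and that $H$ has a zero there. Then, for each integer $T$, we have $|H(u/T)|\le K/T$ for some $u\in\{1,\dots,T\}$. This has probability at most $K^2/T$. Letting $T\to\infty$ and then $K\to\infty$ gives (A1).

Let $\bar\omega=\sum_t v_t\omega_t$ and $\nu^2=\sum_t v_t(\omega_t-\bar\omega)^2>0$. Then $H'(x)=-\mathrm i\bar\omega H(x)+W$, where $W$ is circular Gaussian with variance $\nu^2$ and is independent of $H(x)$. Given $\beta$, the value $g=\beta|H(x)|^2$ is exponential with mean $\beta$. Given also $g$, its derivative is normal with mean $0$ and variance $2\beta\nu^2g$. Their joint density is thus at most
\[
\beta^{-1}e^{-g/\beta}(4\pi\beta\nu^2g)^{-1/2}\le \nu^{-1}g^{-2},
\]
since $u^{3/2}e^{-u}\le1$ for $u\geq 0$. The bound does not depend on $\beta$, and the $c$ links are independent given the path gains. This gives (A2).\qed
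\end{proof}

\section{Instability of shared subcarriers}\label{sec:main}

A cell wants to place its most sensitive users where the other cells transmit with low power. In doing so, it also decides where its own high powers go. The following deterministic example shows how the wishes of two cells can conflict.

\begin{proposition}
For all $n$ and $r$, there are instances with two cells, one format, flat channels and arbitrarily small cross gains, in which every allocation is feasible and every steady state has rate loss at least $\frac12-\frac1{2n}$.
\end{proposition}
\begin{proof}
Let $0<\theta\le1/(4n^2)$, and number the users of each cell from $1$ to $n$. Choose the gains so that, on every subcarrier, user $u$ of cell 1 has cost $u+\theta u\,p_2(j)$, and user $v$ of cell 2 has cost $v+\theta(n+1-v)\,p_1(j)$. The coefficients of the powers are at most $1/(4n)$. So every allocation is feasible, with powers at most $4n/3$. If $u$ and $v$ share $j$, then $p_1(j)\in[u,u+\frac13]$ and $p_2(j)\in[v,v+\frac13]$.

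Suppose that $u,v$ share $j$ and that $u',v'$ share $j'$, with $u\ne u'$ and $v\ne v'$. By exchanging $j$ and $j'$, cell 1 would save $\theta(u-u')(p_2(j)-p_2(j'))$, and cell 2 would save $-\theta(v-v')(p_1(j)-p_1(j'))$. These numbers are nonzero and have opposite signs, so the allocation is not a steady state.

Hence, in a steady state, any two shared subcarriers have a user in common. Pairwise intersecting edges of a bipartite graph form a star, so one user holds all the shared subcarriers. Thus at most $m+r$ of the $2m$ requests are served.\qed
\end{proof}

Our main result is that such a conflict is typical.

\begin{theorem}\label{thm:main}
Fix $c$, $Q$, $P$, $\varepsilon>0$, an integer $\sigma\in\{2,\dots,c\}$, and channel laws satisfying (A1) and (A2). Let $\tau=\tau_n=o(n^{-2/(\sigma+1)})$. With probability $1-e^{-\Omega(n)}$, the following holds for every $r$. In every admissible allocation, every $\tau$-stable set contains at most $\varepsilon m$ subcarriers that are used by $\sigma$ or more cells.
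\end{theorem}

\begin{proof}
Define $\delta>0$ by $\bigl(2c+1+(c+3)(|Q|+1)^c\bigr)\delta=\varepsilon$. Call user $i$ \emph{regular} if, for all $l$, on the whole of $[0,1]$,
\[
1/K\le g_i^l\le K,\qquad |(g_i^l)'|\le K,\qquad |(g_i^l)''|\le K .
\]
By (A1), we can fix $K\ge\max\{1,P/\delta\}$ so that each user is regular with probability at least $1-\delta$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ no cell has more than $2\delta n$ irregular users.

Call a subcarrier \emph{good} if all its users are regular and all its powers are at most $K$. On the event above, an admissible allocation has at most $2c\delta nr+Pm/K\le(2c+1)\delta m$ subcarriers that are not good.

The \emph{pattern} of a subcarrier consists of the cells that use it and their formats. There are at most $(|Q|+1)^c$ patterns. Fix one with $s\ge\sigma$ cells, renumbered $1,\dots,s$, and let $\gamma_k$ be the target SIR of cell $k$ in it. It suffices to prove the following claim.

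\smallskip\noindent\emph{Claim.} With probability $1-e^{-\Omega(n)}$, in every admissible allocation, every $\tau$-stable set $J$ of good subcarriers with this pattern has $|J|\le(s+3)\delta m$.
\smallskip

In Steps 1--5, the constants in $O(\cdot)$ depend only on $c$, $Q$, $K$ and the channel laws. Put $h=\max\{\sqrt\tau,\ n^{-2/(2s+1)}\}$. Since $s\ge\sigma$, for large $n$ we have
\begin{equation}\label{eq:h}
\tau\le h^2,\qquad 1/n\le h\le 1,\qquad nh^{s+1}=o(1),\qquad h^{-s}\log(1/h)=o(n).
\end{equation}
A \emph{grid point} is a point whose coordinates are multiples of $h$. We write $[\,\cdot\,]$ for rounding each coordinate down to a multiple of $h$.

\medskip\noindent\emph{Step 1: cost functions.}
Let $X=[0,1]\times[0,K]^s$ and $Z=[0,1]\times[0,K]^{s-1}$. For $\xi=(x,p_1,\dots,p_s)\in X$, let $\xi^k\in Z$ be obtained by deleting $p_k$. For $i\in N_k$ and $l\neq k$, put $a=\gamma_k/g_i^k$ and $\theta_l=\gamma_kg_i^l/g_i^k$, and define
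\[
f_i(\xi^k)=a(x)+\sum_{l\le s,\ l\ne k}\theta_l(x)\,p_l .
\]
There is a constant $\Lambda$ that bounds $f_i$ and the norms of its gradient and Hessian on $Z$, for all regular users.

For $j\in J$, let $\xi_j=(j/m,p_1(j),\dots,p_s(j))\in X$. The cost of any $i\in N_k$ on $j$, with the format given by the pattern, is $f_i(\xi_j^k)$. If $i$ holds $j$, this cost equals $p_k(j)$ by \eqref{eq:sir}.

For every fixed $z\in Z$ and every Borel set $E\subseteq\mathbb R^{s+1}$, we have
\begin{equation}\label{eq:dens}
\Pr\bigl[i\text{ is regular and }(f_i(z),\nabla f_i(z))\in E\bigr]=O(\mathrm{vol}\,E).
\end{equation}
To see this, note that the map $(g_i(x),g_i'(x))\mapsto(a,\theta,a',\theta')(x)$ is a diffeomorphism of $(0,\infty)^c\times\mathbb R^c$, and that regularity confines its argument to a compact set. By (A2), the law of $(a,\theta,a',\theta')(x)$ restricted to regular users has bounded density and bounded support. Now
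\[
f_i=a+\sum_l\theta_lp_l,\qquad \partial_xf_i=a'+\sum_l\theta_l'p_l,\qquad \partial_{p_l}f_i=\theta_l .
\]
Replacing $(a,a')$ by $(f_i,\partial_xf_i)$ preserves volume. Integrating out the unused coordinates gives \eqref{eq:dens}.

\medskip\noindent\emph{Step 2: stable sets have short descriptions.}
Fix $k\le s$. For $j\in J$, let $z_j=\xi_j^k$ and $y_j=\nabla f_i(z_j)$, where $i$ is the user of cell $k$ on $j$. We show that the set
\[
U_k=\{([z_j],[y_j]):j\in J\}\subset\mathbb R^{2s}
\]
has only $O(h^{-s})$ elements.

Take $j,j'\in J$, and let $\Delta$ denote the value at $j$ minus the value at $j'$. By \eqref{eq:swap} and Taylor's formula on the convex set $Z$,
\[
-\tau\le f_i(z_{j'})-f_i(z_j)+f_{i'}(z_j)-f_{i'}(z_{j'})\le-\Delta y\cdot\Delta z+\Lambda|\Delta z|^2 .
\]
So the vectors $u_j=(\Lambda+1)z_j-y_j$ satisfy $\Delta u\cdot\Delta z\ge|\Delta z|^2-h^2$. If $[u_j]=[u_{j'}]$, then $|\Delta u|\le\sqrt s\,h$. This gives $|\Delta z|\le(\sqrt s+1)h$, and then $|\Delta y|=O(h)$. Thus each value of $[u_j]$ accounts for $O(1)$ elements of $U_k$. The $u_j$ lie in a bounded subset of $\mathbb R^s$, so there are $O(h^{-s})$ such values.

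Let $A$ be a sufficiently large constant. A \emph{template} is any tuple $(U_1,\dots,U_s)$ of sets of grid points of $Z\times[-\Lambda-1,\Lambda]^s$, each of size at most $Ah^{-s}$. By \eqref{eq:h}, the number of templates is
\begin{equation}\label{eq:count}
\exp\bigl(O(h^{-s}\log(1/h))\bigr)=e^{o(n)} .
\end{equation}
Given a template, say that $i\in N_k$ \emph{fits} the grid point $\xi=(x,p_1,\dots,p_s)\in X$ if $i$ is regular and
\[
\bigl\|(f_i(\xi^k),\nabla f_i(\xi^k))-(p_k,y)\bigr\|_\infty\le Ah\quad\text{for some $y$ with }(\xi^k,y)\in U_k .
\]
Rounding changes $f_i$ and $\nabla f_i$ by $O(h)$. Hence every set $J$ as in the Claim has a template for which, for each $j\in J$, all the users on $j$ fit $[\xi_j]$.

In Steps 3--5, we fix an arbitrary template, independent of the users. Let $d_k(z)$ be the number of $y$ with $(z,y)\in U_k$. By the size bound and \eqref{eq:dens},
\begin{equation}\label{eq:fit}
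\sum_z d_k(z)\le Ah^{-s},\qquad \Pr[i\text{ fits }\xi]=O\bigl(h^{s+1}d_k(\xi^k)\bigr)\quad(i\in N_k).
\end{equation}

\medskip\noindent\emph{Step 3: crowded points.}
Let $\lambda\in(0,1)$ be a constant to be chosen in Step 4. A grid point $\xi\in X$ is \emph{crowded} if $d_1(\xi^1)$ or $d_2(\xi^2)$ exceeds $\lambda^{-(s+1)}$. Let $F_s$ be the set of crowded points. By \eqref{eq:fit}, $|F_s|=O((\lambda/h)^{s+1})$.

For $k=s,\dots,1$, let $F_{k-1}$ be the set of tuples $(x,p_1,\dots,p_{k-1})$ that have more than $\lambda/h$ extensions $(x,p_1,\dots,p_k)$ in $F_k$. Then $|F_{k-1}|\le(h/\lambda)|F_k|$, and so
\[
|F_0|=O(\lambda/h).
\]
Let $E_k$ be the set of grid points $\xi\in X$ with $(x,p_1,\dots,p_k)\in F_k$ and $(x,p_1,\dots,p_{k-1})\notin F_{k-1}$. Every crowded point either has $x\in F_0$ or lies in some $E_k$. Moreover, for each $z$, at most $\lambda/h$ points $\xi\in E_k$ have $\xi^k=z$.

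\medskip\noindent\emph{Step 4: few users fit points of $E_k$.}
By the last observation and \eqref{eq:fit}, a user of cell $k$ fits some point of $E_k$ with probability at most
\[
\sum_z\frac\lambda h\,O\bigl(h^{s+1}d_k(z)\bigr)=O(\lambda).
\]
Fix $\lambda$, independently of $n$ and of the template, so that this probability is at most $\delta/e^2$ and also $2h|F_0|\le\delta$. Let $t=\lceil\delta n\rceil$. Since the users are independent, the probability that $t$ users of cell $k$ fit points of $E_k$ is at most $\binom nt(\delta/e^2)^t\le e^{-t}$.

\medskip\noindent\emph{Step 5: few pairs fit the other points.}
Call $i\in N_1$ and $i'\in N_2$ \emph{compatible} if they both fit the same non-crowded grid point. There are $O(h^{-(s+1)})$ grid points in $X$. By \eqref{eq:fit}, independence and \eqref{eq:h}, a given pair is compatible with probability at most
\[
\pi_n=O\Bigl(h^{-(s+1)}\bigl(h^{s+1}\lambda^{-(s+1)}\bigr)^2\Bigr)=O\bigl(\lambda^{-2(s+1)}h^{s+1}\bigr)=o(1/n).
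\]
Disjoint pairs are independent. So, for large $n$, the probability that there are $t$ disjoint compatible pairs is at most $\binom{n^2}{t}\pi_n^t\le(en\pi_n/\delta)^t\le e^{-t}$.

\medskip\noindent\emph{Step 6: conclusion.}
By \eqref{eq:count}, with probability at least $1-(s+1)e^{-\delta n+o(n)}$, none of the events bounded in Steps 4 and 5 occurs for any template. This statement does not involve $r$. Suppose that it holds, take $J$ as in the Claim together with its template, and classify each $j\in J$ according to $[\xi_j]$.
\begin{itemize}
\item If $[\xi_j]\in E_k$, then $j$ is held by one of at most $t-1\le\delta n$ users of cell $k$. This accounts for at most $\delta m$ subcarriers for each $k\le s$.
\item At most $|F_0|(mh+1)\le2mh|F_0|\le\delta m$ subcarriers have $[j/m]\in F_0$.
\item Otherwise $[\xi_j]$ is not crowded, so the users of cells 1 and 2 on $j$ are compatible. A maximal family of disjoint compatible pairs contains at most $2\delta n$ users, and it meets every compatible pair. These users hold at most $2\delta m$ subcarriers.
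\end{itemize}
Hence $|J|\le(s+3)\delta m$, which proves the Claim and the theorem.\qed
\end{proof}

\section{Rate loss of algorithm H-LP}\label{sec:loss}

Throughout this section there is a single format, with target SIR $\gamma$.

\begin{corollary}\label{cor:loss}
Assume (A1) and (A2), and fix $P$ and $\varepsilon>0$. With probability $1-e^{-\Omega(n)}$, every steady state of total power at most $Pm$, for every choice of the reduced requirements, has rate loss at least
\[
1-\frac1c-\varepsilon .
\]
More generally, let $2\le\sigma\le c$ and $\tau_n=o(n^{-2/(\sigma+1)})$. With probability $1-e^{-\Omega(n)}$, every admissible allocation in which $M$ is $\tau_n$-stable has rate loss at least $1-(\sigma-1)/c-\varepsilon$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} with $J=M$, at most $(\sigma-1)m+c\varepsilon m$ of the $cm$ requests are served. For steady states, take $\sigma=2$ and $\tau_n=0$.\qed
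\end{proof}

Since the theorem applies to every stable subset, it also excludes partial convergence.

\begin{corollary}
Assume (A1) and (A2), and fix $P$ and $\varepsilon>0$. With probability $1-e^{-\Omega(n)}$, the following holds for every admissible allocation. If each cell computes a minimum cost assignment for the interference of this allocation, then all but at most $\varepsilon m$ of its shared subcarriers change their set of users.
\end{corollary}
\begin{proof}
Let $J$ be the set of subcarriers whose users do not change. An exchange within $J$ that violates \eqref{eq:swap} for $\tau=0$ would improve the new assignment of some cell. So $J$ is $0$-stable, and Theorem~\ref{thm:main} applies with $\sigma=2$.\qed
\end{proof}

We now show that the constant $1-1/c$ is exact, and that the loss is caused by the requirement of stability rather than by infeasibility. In the Rayleigh model, define the outage probability under full reuse as
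\[
\phi(\gamma)=\frac1c\sum_{k=1}^c\Pr\Bigl[\gamma\sum_{l\ne k}g_{i_k}^l(0)\ge g_{i_k}^k(0)\Bigr],
\]
where $i_k$ is a user of cell $k$. Note that $\phi(\gamma)\to0$ as $\gamma\to0$.

\begin{proposition}
In the Rayleigh model, for every $\varepsilon>0$ there is $P$ such that, for every $r$, with probability $1-e^{-\Omega(n)}$ there exist $(a)$ an admissible steady state with rate loss at most $1-1/c+\varepsilon$, and $(b)$ an admissible allocation with rate loss at most $\phi(\gamma)+\varepsilon$.
\end{proposition}
\begin{proof}
$(a)$ Choose $K$ so that a user is regular, in the sense of the proof of Theorem~\ref{thm:main}, with probability at least $1-\varepsilon/2$. Set $r_i=r$ for the regular users of cell 1 and $r_i=0$ for all other users. There is no interference, so an optimal assignment for cell 1 is a steady state. Its power is at most $\gamma Km$, and Hoeffding's inequality bounds its loss.

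$(b)$ In each cell, give the users disjoint blocks of $r$ subcarriers, fixed in advance. Keep the pair $(i,j)$ only if $G_i(j)\ge1/K$ and $\gamma\sum_{l\neq k}G_i^l(j)\le(1-1/K)G_i(j)$, where $k$ is the cell of $i$. On each subcarrier, \eqref{eq:sir} then has the form $p=a+\Theta p$. Here $0\le a\le\gamma K$, and $\Theta\ge0$ has row sums at most $1-1/K$. So there is a nonnegative solution with entries at most $\gamma K^2$. The loss is an average of $cn$ independent variables in $[0,1]$. By stationarity in $x$, its mean does not depend on $n$ or $r$, and it tends to $\phi(\gamma)$ as $K\to\infty$. Take $K$ large and apply Hoeffding's inequality.\qed
\end{proof}

\section{Tightness of the tolerance}\label{sec:tight}

Theorem~\ref{thm:main} allows the cells to ignore savings of $o(n^{-2/(\sigma+1)})$. The next result shows that this cannot be relaxed to $O(n^{-2/(\sigma+1)})$. It concerns exchanges only, and the allocation that it builds need not be stable against moves to idle subcarriers.

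\begin{theorem}\label{thm:tight}
Consider the Rayleigh model with a single format, and let $2\le\sigma\le c$ and $P=2c$. With probability $1-e^{-\Omega(n)}$, for every $r$, there is an admissible allocation in which $\Omega(m)$ subcarriers are used by $\sigma$ cells and $M$ is $O(n^{-2/(\sigma+1)})$-stable.
\end{theorem}
\begin{proof}
Let $s=\sigma$ and $h=n^{-1/(s+1)}$. We use only the cells $1,\dots,s$, with the notation $\xi^k$, $a$, $\theta_l$, $f_i$ of Step 1 and with $\gamma_k=\gamma$. Constants now depend on $c$, $\gamma$ and the channel laws. Let
\[
T=[\tfrac12,2]\times[-1,1]\times[\tfrac1{16s},\tfrac1{8s}]^{s-1}.
\]
If $z\in[0,1]\times[0,2]^{s-1}$ has frequency $x$ and $(f_i(z),\nabla f_i(z))\in T$, then $a(x)\in[\frac14,2]$. In particular, $g_i^k(x)\ge\gamma/2$.

\medskip\noindent\emph{A lower bound on the density.}
Fix a compact set of path gain vectors that has positive probability in every cell. Call a user \emph{tame} if her path gains lie in this set and all her taps have modulus at most $K$. For a large constant $K$, all $z$ as above and all Borel sets $E\subseteq T$,
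\begin{equation}\label{eq:low}
\Pr\bigl[i\text{ is tame and }(f_i(z),\nabla f_i(z))\in E\bigr]=\Omega(\mathrm{vol}\,E).
\end{equation}
Indeed, the linear map from the taps to $(H(x),H'(x))$ is onto $\mathbb C^2$, because $L\ge2$ and the delays are distinct. Hence, given a ball of $\mathbb C^2$ and $K$ large enough, the law of $(H(x),H'(x))$ restricted to taps of modulus at most $K$ has a density bounded below on that ball. By stationarity, the bound does not depend on $x$. Write $H=\sqrt u\,e^{\mathrm i\varphi}$ and $H'=e^{\mathrm i\varphi}(b_1+\mathrm ib_2)$, so that $|H|^2=u$ and $(|H|^2)'=2\sqrt u\,b_1$. It follows that the restricted density of $(g_i(x),g_i'(x))$ is bounded below on any prescribed compact subset of $(0,\infty)^c\times\mathbb R^c$, for $K$ large enough. The change of variables of Step 1, with the unused coordinates ranging over $[1,2]$, now gives \eqref{eq:low}.

\medskip\noindent\emph{Choice of the users.}
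The gains of tame users are bounded in $C^2$. So, for a small constant $\rho\le\frac18$, a tame user with $g_i^k(x)\ge\gamma/2$ at some $x\le\rho$ has $g_i^k\ge\gamma/4$ on $[0,2\rho]$. For such users, the gradient and Hessian of $f_i$ on $[0,2\rho]\times[0,2]^{s-1}$ are bounded by a constant $\Lambda$ that does not depend on $\rho$. Define, for $z\in\mathbb R^s$,
\[
y^*(z)=\bigl(0,\tfrac3{32s},\dots,\tfrac3{32s}\bigr)-(\Lambda+1)\bigl(z-(0,1,\dots,1)\bigr).
\]
Decrease $\rho$ so that $(p_k,y^*(\xi^k))$ lies in the interior of $T$ for all $k$ and all $\xi$ in the box $R=[0,\rho]\times[1,1+\rho]^s$. This box has $\Theta(n)$ grid points. Say that a tame user $i\in N_k$ \emph{matches} a grid point $\xi\in R$ if
\[
\bigl\|(f_i(\xi^k),\nabla f_i(\xi^k))-(p_k,y^*(\xi^k))\bigr\|_\infty\le h .
\]
By \eqref{eq:low}, this has probability $\Omega(h^{s+1})=\Omega(1/n)$. So each grid point is matched in all $s$ cells with probability $\Omega(1)$.

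A user matches only $O(1)$ grid points. Indeed, if she matches one, then $\psi=\nabla f_i-y^*$ satisfies $(\psi(z)-\psi(z'))\cdot(z-z')\ge|z-z'|^2$. This determines $\xi^k$, and then $p_k$, up to $O(h)$. By the bounded differences inequality \cite{McD}, with probability $1-e^{-\Omega(n)}$ there are $\Omega(n)$ grid points matched in all $s$ cells. We greedily select $\Omega(n)$ of them, each with one matching user per cell, so that no user is selected twice.

\medskip\noindent\emph{The allocation.}
For large $n$, at most $(\rho/h+1)^s\le h^{-s}/2=nh/2$ selected points have the same frequency $x$. The interval $(x,x+h]$ contains at least $mh-1\ge rnh/2$ subcarriers. We can therefore give the $s$ users of each selected point $\xi$ their own $r$ subcarriers in this interval, and leave all other subcarriers idle. This uses $\Omega(nr)=\Omega(m)$ subcarriers.

On each of them, \eqref{eq:sir} has the form $p=a+\Theta p$, where $a\geq0$ and $\Theta\ge0$ has row sums at most $\frac18+O(h)$. The power coordinates of $\xi$ satisfy this system with error $O(h)$. So its unique solution is nonnegative and within $O(h)$ of them. In particular, all powers are at most $2$, and the allocation is admissible.

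Finally, fix a cell and define $z_j$ and $y_j$ as in Step 2. We have $y_j=y^*(z_j)+O(h)$. By Taylor's formula, exchanging two subcarriers saves at most
\[
\Delta y\cdot\Delta z+\Lambda|\Delta z|^2\le-|\Delta z|^2+O(h)\,|\Delta z|\le O(h^2),
\]
and $h^2=n^{-2/(\sigma+1)}$.\qed
\end{proof}

\section{Conclusions}\label{sec:conc}

We determined how far rate reduction can go as a way of stabilizing H-LP. For a fixed Rayleigh multipath profile, a single format, full load and a large fixed power budget, the best steady state serves about a fraction $1/c$ of the requests when the number of users is large. To keep frequency reuse, a decentralized scheme must therefore depart from exact selfish optimization on individual subcarriers. It may, for instance, average the interference as in \cite{SV}, charge the cells for the interference they cause, or stop away from a steady state. Our proof does not estimate the size at which the loss becomes visible. It also does not cover power budgets or delay spreads that grow with $n$.

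\end{document}
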